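\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cinit}{C_{\mathrm{init}}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\old}{\mathrm{old}}

\title{Scattered Forest Search Revisited:\\ A Short Proof of the Version-Space Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Scattered Forest Search} (SFS) corrects programs over multiple turns by growing a search forest from several initial programs. Tanaka and Sato analyzed it with version spaces. They showed that correct repairs are never eliminated, and bounded from below the probabilities that the version space is non-increasing and that it is non-empty. We give a simpler proof of their theorem, with the same constants. Our starting point is an identity: the true hypothesis space is the intersection of the version space with one fixed set. This removes the hitting time and the nested case analysis of the original argument. The search forest then enters through a single two-sided estimate, whose upper side gives monotonicity and whose lower side gives non-emptiness. The proof uses no external result, and its one lemma also yields the companion theorems for the methods Line and IRRI.
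\end{abstract}

\section{Introduction}
In multi-turn program correction, a large language model (LLM) writes a program, tests it, and revises it in light of the failures. Each turn requires a choice of which program to revise. Self-correction methods continue from the latest attempt \citep{madaan2023,shinn2023}, whereas \textsc{Scattered Forest Search} (SFS) chooses among earlier attempts by Monte Carlo Tree Search (MCTS) \citep{light2025}.

\citet{tanaka2026} compared SFS with two extreme methods: Line, which always moves deeper, and \textsc{Iterative Refinement of Repair Instructions} (IRRI), which revises only the initial programs. Their main result, Theorem~3 of their paper, describes the version space of SFS through three properties: monotonicity, preservation of true hypotheses, and non-emptiness. Its proof is organized around the first time at which a true hypothesis becomes available. Line and IRRI receive separate, parallel proofs.

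We prove all three theorems without introducing this time. Two observations suffice: (1) intersecting the update rule for the version space with the set of correct repairs gives the update rule for the true hypothesis space, and (2) the search method matters only through bounds on its probability of selecting a new program. Section~\ref{sec:theory} states the theorems with their original numbering, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related work}
Several models of repeated correction are available. \citet{tang2024} treat the choice of a program to refine as an arm-acquiring bandit problem, and \citet{yang2025} derive a formula for accuracy as a function of the number of self-correction rounds. The model used here and the three theorems are due to \citet{tanaka2026}. Theirs is the only earlier proof that we know.

Our tools are classical. Version spaces, and the principle that consistent data never eliminate the target, go back to \citet{mitchell1977}. \citet{hirsh1994} based version-space learning on set intersection. Bounding the probability of continued failure one step at a time is the usual argument behind conditional Borel--Cantelli lemmas; see \citet{bruss1980} and \citet[Lemma~5]{bhattacharya2022}.

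We also retain two steps from Tanaka and Sato: conditioning on the depth of the selected program, and estimating a product by $1-x\le e^{-x}$. Our contribution is the shorter, common route from the model to these calculations.

\section{Problem setting and refinement methods}
\subsection{Problem setting}
A task consists of a prompt and hidden tests. The LLM first samples a set $\Cinit$ of $N$ initial programs, which we call \emph{seeds}. At step $t\ge1$, the method selects a \emph{target} program $c_t$, applies a repair instruction $r_t$, and records an observation $e_t$ from validation tests. All probabilities are taken with the prompt fixed.

\subsection{SFS, Line, and IRRI}
SFS keeps a forest whose roots are the seeds. MCTS selects a node as the target, and the revised program becomes its child. Line has the single seed $c_1$ and takes each revised program as its next target. IRRI always selects a seed and uses the feedback to improve later instructions.

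\section{Theoretical analysis using version spaces}
\label{sec:theory}
We present the model once for all three methods and then specialize it to Line, IRRI, and SFS.

\subsection{Definitions and assumptions}
A \emph{hypothesis} is a pair $h=(c,r)$ of a program and a repair instruction. Let $H^\star$ be the set of \emph{true} hypotheses, those for which applying $r$ to $c$ gives a correct program. Write $H_c$ for the hypotheses with program $c$, put $H_c^\star=H_c\cap H^\star$, and let $H_c(e)\subseteq H_c$ consist of those consistent with an observation $e$. The \emph{label} $Z_c$ is $1$ if $H_c^\star\ne\varnothing$ and $0$ otherwise.

A target is \emph{known} if it is a seed or an earlier target, and \emph{unknown} otherwise. The version space $\V_t$ and the true hypothesis space $\T_t$ are defined by
\begin{align}
\V_0&=\bigcup_{c\in\Cinit}H_c, &
\V_t&=\begin{cases}
\V_{t-1}\cup H_{c_t}(e_t) & (c_t\text{ unknown}),\\
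(\V_{t-1}\cap H_{c_t}(e_t))\cup(\V_{t-1}\setminus H_{c_t}) & (c_t\text{ known}),
\end{cases}\label{eq:V}\\
\T_0&=\bigcup_{c\in\Cinit}H_c^\star, &
\T_t&=\begin{cases}
\T_{t-1}\cup H_{c_t}^\star & (c_t\text{ unknown}),\\
\T_{t-1} & (c_t\text{ known}).
\end{cases}\label{eq:T}
\end{align}
The history $O_t$ records the seeds and the triples $(c_s,r_s,e_s)$ for $s\le t$. In SFS, a target is recorded with its depth. Conditions on conditional probabilities are imposed only where the conditioning event has positive probability.

\begin{assumption}[Soundness]\label{asm:sound}
$H_c^\star\subseteq H_c(e)$ for every program $c$ and every observation $e$ obtainable from $c$.
\end{assumption}

\begin{assumption}[Probabilistic realizability]\label{asm:real}
There are $q,\pi\in(0,1)$ with the following properties.
\begin{enumerate}
\item (Lower bounds) Each seed has label $1$ with probability at least $q$, and $\Pr[Z_{c_t}=1\mid c_t\text{ unknown}]\ge\pi$ for every $t$.
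\item (Independence) The labels of the seeds are independent. Given that $c_t$ differs from all seeds and earlier targets, its label is independent of their labels.
\end{enumerate}
\end{assumption}

The constants may depend on the method. We have made two conventions explicit: independence concerns the programs actually sampled, and the history includes the seeds. In their place, the original proof uses a factorization of conditional probabilities, which it attributes to independence. Our proof is equally valid under that reading, so it needs no hypothesis beyond those of the original proof (Appendix~\ref{app:reading}).

\subsection{Sequential self-refinement (Line)}
For Line, $N=1$ and $c_1$ is known. The probability $q_t^{\old}=\Pr[c_t\text{ known}\mid O_{t-1}]$ is modeled as $1-e^{-\tau t}$ for $t\ge2$, where $\tau>0$. Put
\[
\Lambda_t=\sum_{s=2}^t e^{-\tau s}=\frac{e^{-2\tau}}{1-e^{-\tau}}\bigl(1-e^{-\tau(t-1)}\bigr).
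\]

\begin{theorem}[Tanaka and Sato]\label{thm:line}
Under Assumptions~\ref{asm:sound} and~\ref{asm:real}, Line satisfies the following for $t\ge1$.
\begin{enumerate}
\item (Monotonicity) The target is unknown with probability $1-q_t^{\old}$, and then $\V_t\supseteq\V_{t-1}$. Otherwise $\V_t\subseteq\V_{t-1}$. The event that $c_1,\dots,c_t$ are all known has probability at most $e^{-\Lambda_t}$ and implies $\V_t\subseteq\dots\subseteq\V_0$.
\item (Preservation) $\T_s\subseteq\V_s$ for every $s\ge0$.
\item (Non-emptiness) $\Pr[\V_t\ne\varnothing]\ge1-(1-q)e^{-\pi\Lambda_t}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:line} gives the proof. Both bounds depend on $\Lambda_t$, the expected number of unknown targets.

\subsection{Iterative Refinement of Repair Instructions (IRRI)}
Every target of IRRI is known, so only the conditions on seeds in Assumption~\ref{asm:real} have any content.

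\begin{theorem}[Tanaka and Sato]\label{thm:irri}
Under Assumptions~\ref{asm:sound} and~\ref{asm:real}, IRRI satisfies the following for $t\ge1$.
\begin{enumerate}
\item (Monotonicity) $\V_t\subseteq\V_{t-1}$.
\item (Preservation) $\T_0\subseteq\V_s$ for every $s\ge0$.
\item (Non-emptiness) $\Pr[\V_t\ne\varnothing]\ge1-(1-q)^N$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:irri} gives the proof.

\subsection{Scattered Forest Search (SFS)}
Let $\dep(c)$ be the depth of a node, with the seeds at depth $0$, and let $K_t$ be the largest depth after step $t$. Define
\[
q_t^{\dep}(k)=\Pr[\dep(c_t)=k\mid O_{t-1}],\qquad
q_t^{\old}(k)=\Pr[c_t\text{ known}\mid\dep(c_t)=k,\,O_{t-1}].
\]
Seeds are known, so $q_t^{\old}(0)=1$. Tanaka and Sato model MCTS by the following conditions.

\begin{assumption}[Target selection]\label{asm:select}
There are $\gamma>0$ and $\theta\in(0,1)$ such that $q_t^{\dep}(0)=e^{-\gamma(t-1)}$ and $q_t^{\old}(k)\le1-\theta$ for all $t\ge1$ and $k\ge1$.
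\end{assumption}

Thus the search leaves the roots more and more often, and each time it does so it has a chance of at least $\theta$ of selecting an unknown program. We can now state the main theorem.

\begin{theorem}[Tanaka and Sato]\label{thm:sfs}
Under Assumptions~\ref{asm:sound}--\ref{asm:select}, SFS satisfies the following for $t\ge1$.
\begin{enumerate}
\item (Monotonicity) Given $O_{t-1}$, the target $c_t$ is
\begin{itemize}
\item unknown with probability $\sum_{k=1}^{K_{t-1}}q_t^{\dep}(k)\bigl(1-q_t^{\old}(k)\bigr)$, and then $\V_t\supseteq\V_{t-1}$;
\item known with probability $\sum_{k=0}^{K_{t-1}}q_t^{\dep}(k)\,q_t^{\old}(k)$, and then $\V_t\subseteq\V_{t-1}$.
\end{itemize}
The event that $c_1,\dots,c_t$ are all known has probability at least $e^{-\gamma t(t-1)/2}$ and implies $\V_t\subseteq\dots\subseteq\V_0$.
\item (Preservation) $\T_s\subseteq\V_s$ for every $s\ge0$.
\item (Non-emptiness)
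\[
\Pr[\V_t\ne\varnothing]\ge1-(1-q)^N\exp\left(-\pi\theta\left(t-\frac{1-e^{-\gamma t}}{1-e^{-\gamma}}\right)\right).
\]
\end{enumerate}
\end{theorem}

The proof consists of Appendices~\ref{app:lemma} and~\ref{app:sfs}. It simplifies the original in three ways.
\begin{itemize}
\item The original proof of preservation is an induction from the random time $t_c=\min\{t:\T_t\ne\varnothing\}$. It has two base cases and two inductive cases, one of which splits again according to the program of a given hypothesis. We prove the stronger identity $\T_t=\V_t\cap H^\star$ by noting that its two sides obey the same recursion.
\item The original proof of non-emptiness expands $\Pr[t<t_c]$ into factors conditioned on the whole history and on all earlier failures, and then removes the conditioning. We compare the two numbers $\Pr[\T_s=\varnothing]$ and $\Pr[\T_{s-1}=\varnothing]$ directly.
\item Neither argument involves the forest, so neither has to be repeated for Line or IRRI. The part specific to SFS is the estimate~\eqref{eq:sandwich}.
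\end{itemize}

\section{Conclusion}
The version-space theorem for SFS follows from a set identity, a one-step inequality, and a two-sided bound on the probability of selecting an unknown program. Only the last depends on the search method. The same proof therefore applies to any selection rule for which this probability can be bounded and Assumptions~\ref{asm:sound} and~\ref{asm:real} hold.

\section*{AI use statement}
An AI system produced the text and the proofs of this paper. No experiments or machine verification were carried out.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{A lemma for all three methods}
\label{app:lemma}

\begin{lemma}\label{lem:main}
Under Assumptions~\ref{asm:sound} and~\ref{asm:real}, the following hold.
\begin{enumerate}
\item $\V_t\supseteq\V_{t-1}$ if $c_t$ is unknown, and $\V_t\subseteq\V_{t-1}$ if $c_t$ is known.
\item $\T_t=\V_t\cap H^\star$ for every $t\ge0$.
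\item If constants $u_s\in[0,1]$ satisfy $\Pr[c_s\text{ unknown}\mid O_{s-1}]\ge u_s$ for $1\le s\le t$, then
\begin{equation}\label{eq:product}
\Pr[\V_t=\varnothing]\le(1-q)^N\prod_{s=1}^t(1-\pi u_s)\le(1-q)^N\exp\Bigl(-\pi\sum_{s=1}^t u_s\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. By~\eqref{eq:V}, an unknown target adds the set $H_{c_t}(e_t)$, and a known target deletes the set $H_{c_t}\setminus H_{c_t}(e_t)$.

2. By soundness, the added set meets $H^\star$ in exactly $H_{c_t}^\star$, and the deleted set misses $H^\star$. Hence $\V_t\cap H^\star$ obeys the recursion~\eqref{eq:T}, and it starts at $\V_0\cap H^\star=\T_0$.

3. The event $B=\{\T_{s-1}=\varnothing\}$ says that all seeds and all targets before step $s$ have label $0$. Therefore
\begin{equation}\label{eq:step}
\Pr[B,\ c_s\text{ unknown},\ Z_{c_s}=1]\ \ge\ \pi\Pr[B,\ c_s\text{ unknown}]\ \ge\ \pi u_s\Pr[B],
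\end{equation}
first by Assumption~\ref{asm:real} and then because $O_{s-1}$ determines $B$. By~\eqref{eq:T}, removing the leftmost event from $B$ leaves $\{\T_s=\varnothing\}$. Thus
\[
\Pr[\T_s=\varnothing]\le(1-\pi u_s)\Pr[\T_{s-1}=\varnothing].
\]
Iterate from $\Pr[\T_0=\varnothing]\le(1-q)^N$, which holds by the assumptions on the seeds. Since $\T_t\subseteq\V_t$ and $1-x\le e^{-x}$, this gives~\eqref{eq:product}.
\end{proof}

Parts 1 and 2 supply the set inclusions in all three theorems. It remains to compute the probabilities.

\subsection{Proof of Theorem~\ref{thm:line}}
\label{app:line}
\begin{proof}
The conditional probability of an unknown target is $u_1=0$ at step $1$ and $u_s=e^{-\tau s}$ at step $s\ge2$. By the chain rule, all targets up to time $t$ are known with probability $\prod_{s\le t}(1-u_s)\le e^{-\Lambda_t}$. Property~3 is~\eqref{eq:product} with $N=1$.
\end{proof}

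\subsection{Proof of Theorem~\ref{thm:irri}}
\label{app:irri}
\begin{proof}
All targets are known, so $\T_t=\T_0$. Apply Lemma~\ref{lem:main} with $u_s=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sfs}}
\label{app:sfs}
\begin{proof}
Conditioning on the depth of the target gives the two sums in Property~1. Put $a_s=e^{-\gamma(s-1)}$. In the first sum at time $s$, the weights $q_s^{\dep}(k)$ total $1-a_s$, and each factor $1-q_s^{\old}(k)$ lies in $[\theta,1]$. Hence
\begin{equation}\label{eq:sandwich}
\theta(1-a_s)\ \le\ \Pr[c_s\text{ unknown}\mid O_{s-1}]\ \le\ 1-a_s.
\end{equation}
The history determines which earlier targets were known. So the upper bound and the chain rule show that $c_1,\dots,c_t$ are all known with probability at least $\prod_{s\le t}a_s=e^{-\gamma t(t-1)/2}$. The lower bound allows $u_s=\theta(1-a_s)$ in~\eqref{eq:product}. This gives Property~3, because $\sum_{s\le t}a_s=(1-e^{-\gamma t})/(1-e^{-\gamma})$.
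\end{proof}

\section{Further analysis and discussion}
The proofs above do not depend on this appendix.

\subsection{The meaning of independence}
\label{app:reading}
\citet{tanaka2026} assume that different programs have independent labels, and their notation for the history does not list the seeds. The proof of their Lemma~3 applies independence through a chain of equalities that amounts to
\begin{equation}\label{eq:original}
\Pr[c_s\text{ unknown},\,Z_{c_s}=1\mid O_{s-1},B]
=\Pr[Z_{c_s}=1\mid c_s\text{ unknown}]\,\Pr[c_s\text{ unknown}\mid O_{s-1}],
\end{equation}
where $B=\{\T_{s-1}=\varnothing\}$.

One may adopt~\eqref{eq:original} as the meaning of independence for unknown targets. Its right side is at least $\pi u_s$, so averaging over $B$ gives the outer inequality of~\eqref{eq:step} at once. Nothing else in our proof changes. The history then need not contain the seeds. It only has to tell which past targets were known, as the original proof of Property~1 also requires. The three theorems are thus proved under either reading.

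\subsection{Tightness, and why a convention is needed}
Consider SFS with infinitely many programs of each label and with $H_c(e)=H_c^\star$ for all $c$ and $e$. Soundness holds, and $\V_t=\T_t$ once every seed has been a target. Let every revision output a new program. At step $s$, select either a seed or the output of step $s-1$. The latter is always unknown, so every $\theta\in(0,1)$ is admissible.

\textbf{Tightness.} Take $N=1$ and select the seed with probability $a_s$, using independent coins. Independently of these coins and of each other, give the seed label $1$ with probability $q$ and each output label $1$ with probability $\pi$. All assumptions hold. For $t\ge1$, the first $t$ targets are known with probability exactly $e^{-\gamma t(t-1)/2}$, and
\[
\Pr[\V_t=\varnothing]=(1-q)\prod_{s=1}^t\bigl(1-\pi(1-a_s)\bigr).
\]
So the bound in Property~1 is attained, and the product bound in~\eqref{eq:product} is approached as $\theta\to1$.

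\textbf{Independence for fixed programs is not enough.} Change this example so that one coin of bias $\pi$ decides whether all outputs are drawn from the programs of label $1$ or all from those of label $0$. The lower bounds in Assumption~\ref{asm:real} still hold, and the labels of fixed programs are constants, hence independent. Yet $\Pr[\V_t=\varnothing]\ge(1-q)(1-\pi)$ for all $t\ge1$, whereas Property~3 would make this probability tend to $0$.

\textbf{The seeds cannot simply be omitted from the history.} Return to independent labels. Take $q=1/2$, $\gamma=\log2$, and two seeds drawn independently from disjoint pools. Select the first seed at step~1. At step~2, select the second seed if its label is $0$, and otherwise the output of step~1. Given only $(c_1,r_1,e_1)$, the second target is a root with probability $1/2=a_2$, as required. However, $\Pr[\V_2=\varnothing]=1/4$, which exceeds the bound $\frac14e^{-\pi\theta/2}$ of Property~3.

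The last two examples also violate~\eqref{eq:original}. They show that any proof of Theorem~\ref{thm:sfs} needs a convention of the kind used here or in the original argument.

\end{document}
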